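\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{argmax}
\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \cv {\mathbf{c}}
\def \mv {\mathbf{m}}
\def \vv {\mathbf{v}}
\def \av {\mathbf{a}}
\def \tv {\boldsymbol{\theta}}
\def \D {\mathcal{D}}
\def \F {\mathcal{F}}
\def \Hc {\mathcal{H}}
\def \PP {\mathbb{P}}
\def \QQ {\mathbb{Q}}
\def \Ot {\widetilde{O}}
\def \Reg {\mathrm{Reg}}
\def \KL {\mathrm{KL}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Online Optimization under One-bit Feedback:\\ The Price of Saturation is $\sqrt{\kappa}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic bandit problem in which each action returns one bit drawn from a logit model. Let $R$ bound the norm of the unknown $d$-dimensional parameter, and let $\kappa\asymp e^R$ be the inverse of the smallest slope of the link. For general decision sets, the best available regret bounds have the form $\Ot(d\sqrt{V_T}+\kappa d^2)$, where $V_T\le T/4$ is the total reward variance of the optimal actions. We reduce $\kappa$ to $\sqrt{\kappa}$ and prove that this is optimal: for $R\ge 8$ and $d\ge 4R^3$, the minimax regret is $\min\{T,\,d\sqrt{T}+\sqrt{\kappa}\,d^2\}$ up to factors polylogarithmic in $\kappa$ and $T$. Our algorithm is fully online, with $O(d^2)$ memory and $O(d^2)$ operations per update. The leading term of its regret is $O(d\sqrt{V_T}\log(RT))$, with no polynomial factor in $R$, a rate previously attained only by methods that store the history. The algorithm intersects an ellipsoid, obtained from a weighted online Newton step, with a ball whose center is moved by a perceptron-like rule.
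\end{abstract}

\section{Introduction}
A system that displays advertisements or recommends items often learns a single bit from each decision, namely whether the user responded. The logistic bandit is the standard model of this situation. In round $t$, the learner is shown a nonempty compact set $\D_t$ in the unit ball of $\R^d$, which may depend on the past. It selects $\x_t\in\D_t$ and observes $y_t\in\{0,1\}$ with
\begin{equation}\label{eqn:model}
\Pr[y_t=1\mid\F_t]=\mu(\x_t^\top\w_*),\qquad \mu(z)=\frac{1}{1+e^{-z}}.
\end{equation}
Here $\F_t$ contains everything up to and including $\x_t$, and the unknown vector satisfies $\|\w_*\|_2\le R$ for a known $R\ge1$. With $\x_{t,*}\in\argmax_{\x\in\D_t}\x^\top\w_*$, the regret is
\begin{equation}\label{eqn:regret}
\Reg_T=\sum_{t=1}^T\left[\mu(\x_{t,*}^\top\w_*)-\mu(\x_t^\top\w_*)\right].
\end{equation}
Two quantities describe the effect of the link function:
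\[
V_T=\sum_{t=1}^T\mu'(\x_{t,*}^\top\w_*)\le\frac T4,\qquad \kappa=\frac{1}{\mu'(R)}\in[e^R,4e^R].
\]

For a fixed decision set, \citet{Zhang15} built a confidence region around an online Newton step and obtained a regret bound that is of order $\kappa d\sqrt T\log T$ once the dependence on $\kappa$ is written out. Later work moved $\kappa$ into an additive term and reached\footnote{Throughout, $\Ot$ suppresses factors polylogarithmic in $d$, $T$ and $\kappa$, and hence powers of $R$. The notation $O$ suppresses only absolute constants. In informal statements the failure probability is a constant.}
\begin{equation}\label{eqn:sota}
\Ot\big(d\sqrt{V_T}+\kappa d^2\big).
\end{equation}
The first term is optimal up to logarithms \citep{Abeille21}. Two problems remain. i) The bound (\ref{eqn:sota}) is vacuous until $T$ exceeds $\kappa d^2$, and its second term dominates at least until $T$ is about $\kappa^2d^2$. To our knowledge, no better worst-case dependence on $\kappa$ was known, even with unlimited computation, and neither was a matching lower bound. ii) The sharpest leading term, $O(d\sqrt{V_T}\log(RT))$, requires the whole history \citep{Lee24}, while the online methods pay extra powers of $R$. \citet{LeeOh25} asked whether those powers can be avoided at constant cost per round, and avoided them when $\log T\gtrsim R^2$.

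This paper solves both problems. We give an algorithm with $O(d^2)$ memory and update time whose regret is
\begin{equation}\label{eqn:ours}
O\Big(d\sqrt{V_T}\log(RT)+\sqrt\kappa\,\big(d^2\log^2(RT)+R^2\log (2R)\big)\Big).
\end{equation}
We also prove that every algorithm suffers regret $\Omega(\min\{T,\sqrt\kappa\,d^2/R^6\})$ on a fixed finite decision set when $R\ge8$ and $d\ge4R^3$. The upper bound rests on two ideas. The first is to weight the matrix in the online Newton step by the \emph{absolute} residual, and to discount the rounds with a wide confidence interval. This removes the powers of $R$ from the confidence radius, and also removes the need for a projection. The second is to use the constraint $\|\w_*\|_2\le R$ separately, instead of absorbing it into the ellipsoid. Combined with a single half-space, this constraint allows a false hope about an action to be refuted with about $e^{R/2}$ observations in place of $e^R$.

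\section{Related Work}
Table~\ref{tab:1} lists the closest guarantees for general decision sets. All of them, like ours, follow the optimistic approach to linear bandits \citep{Dani08,Abbasi11}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Leading term & Additive term & Stores history\\
\midrule
\citet{Zhang15} & $\kappa d\sqrt T\log T$ & -- & no\\
\citet{Abeille21} & $R^{3/2}d\sqrt{V_T}\log T$ & $\Ot(\kappa d^2)$ & yes\\
\citet{Faury22} & $Rd\sqrt{V_T}\log T$ & $\Ot(\kappa d^2)$ & no\\
\citet{Lee24} & $d\sqrt{V_T}\log(RT)$ & $\Ot(\kappa d^2)$ & yes\\
\citet{LeeOh25} & $d\sqrt{V_T}(\log T+R\sqrt{\log T})$ & $\Ot(\kappa d^2)$ & no\\
\citet{Zhang25} & $Rd\sqrt{V_T}(\log T+R\sqrt{\log T})$ & $\Ot(\kappa d^2)$ & no\\
Theorem~\ref{thm:regret} & $d\sqrt{V_T}\log(RT)$ & $\Ot(\sqrt\kappa\,d^2)$ & no\\
\bottomrule
\end{tabular}
\caption{Regret bounds, with the additive terms taken in the worst case over instances. \citet{Faury22} retain a set of warm-up samples. \citet{LeeOh25} state their bound with the variances of the played actions in place of $V_T$.}
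\label{tab:1}
\end{table}

\subsection{Logistic Bandits with Batch Estimation}
The model (\ref{eqn:model}) is a generalized linear bandit \citep{Filippi10}. \citet{Faury20} removed $\kappa$ from the leading term, \citet{Abeille21} found the rate $d\sqrt{V_T}$ together with a local lower bound, and \citet{Lee24} eliminated the polynomial factors in $R$. Some of these analyses replace $\kappa$ by the instance-dependent quantity $\kappa_T=\max_{t\le T,\,\x\in\D_t}1/\mu'(\x^\top\w_*)$. Theorem~\ref{thm:regret} includes this refinement.

\subsection{Logistic Bandits with Online Estimation}
\citet{Jun17} extended the approach of \citet{Zhang15} to generalized linear models. \citet{Faury22}, \citet{ZhangSugiyama23}, \citet{LeeOh25} and \citet{Zhang25} obtained online confidence regions whose radii are free of $\kappa$ but polynomial in $R$. \citet{Wang25} lowered the cost of the projections in such methods.

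Weights inversely proportional to the confidence width were used by \citet{He22} for corrupted linear bandits. \citet{Kim26} combined them with an online estimator for corrupted generalized linear bandits. Their radius is still polynomial in $R$ and their additive term is $\Ot(\kappa d^2)$. We borrow this form of weight for a different purpose, which is to control the nonlinearity of $\mu$.

\subsection{Special Decision Sets}
The additive term is smaller under favorable geometry. \citet{Abeille21} relate it to the number of plays of uninformative actions and remove $\kappa$ for the unit ball. \citet{Dong19} give $\kappa$-free Bayesian bounds under geometric conditions. For finitely many actions, \citet{Mason22} and \citet{Bae26} replace the factor $d$ in the leading term by $\sqrt d$ times logarithms of the number of actions. We do not claim to subsume every bound of this kind, although our regret bound is free of $\kappa$, apart from logarithms, on all centrally symmetric sets.

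\subsection{Lower Bounds}
\citet{Dong19} showed that, without a bound on $\|\w_*\|_2$, the regret cannot be both polynomial in $d$ and polynomially sublinear in $T$. \citet{Bakhtiari25} proved that the eluder dimension of the logistic model is exponential in $\min\{R,d\}$, by comparing the slopes of $\mu$ at $0$ and at $-R/2$. Our hard instance, in which one good action hides among many, is in the spirit of both. What is new is a regret lower bound with the correct powers of $\kappa$ and $d$.

\subsection{Minimum-norm Updates}
Our second estimator repeatedly projects the origin onto an intersection of two half-spaces. This update is due to \citet{Haugazeau68}, and it is known in machine learning as ROMMA \citep{LiLong02}. Our contributions are the statistical test that produces the half-spaces and the use of the iterate to limit optimism.

\section{Anchored Online Newton (AON)}
This section presents the algorithm, its guarantees and its cost, in that order.

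\subsection{The Algorithm}
Write $\|\x\|_A^2=\x^\top A\x$. Fix $\delta\in(0,1/3]$ and set
\[
\lambda=\frac{d}{R^2},\qquad N=\lfloor R^2\rfloor+1,\qquad \ell=\log\frac N\delta .
\]
The design starts from three elementary facts about $\mu$. They take the place of the usual strong convexity and self-concordance inequalities.

\begin{lemma}\label{lem:logit}
Let $z,z'\in\R$, let $y$ be a Bernoulli variable with mean $\mu(z')$, and put $g=\mu(z)-y$ and $\rho=\E|g|$. Then
\begin{align}
\rho&=\mu(z)(1-\mu(z'))+(1-\mu(z))\mu(z')\ge\min\{\mu(z'),1-\mu(z')\}\ge\mu'(z'),\label{eqn:rho}\\
\E g&=\rho\tanh\frac{z-z'}{2},\label{eqn:tanh}\\
\mu(z)-\mu(z')&=2\sqrt{\mu'(z)\mu'(z')}\,\sinh\frac{z-z'}{2}.\label{eqn:sinh}
\end{align}
\end{lemma}

By (\ref{eqn:rho}) and (\ref{eqn:tanh}), the mean of the observable quantity $|g|$ dominates the unknown curvature $\mu'(z')$ and also sets the scale of the expected gradient. Neither statement involves $R$.

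\paragraph{The Ellipsoid} We maintain $\w_t$ and $Z_t$, starting from $\w_1=0$ and $Z_1=\lambda I$, and define
\begin{equation}\label{eqn:gamma}
L_t=\log\frac{\det Z_t}{\det Z_1},\qquad \gamma_t=d+4L_t+30\log\frac1\delta .
\end{equation}
The width, the weight and the residual of round $t$ are
\[
b_t=\sqrt{\gamma_t}\,\|\x_t\|_{Z_t^{-1}},\qquad \omega_t=\frac1{\max\{1,b_t\}},\qquad g_t=\mu(\x_t^\top\w_t)-y_t,
\]
and the update is
\begin{equation}\label{eqn:update}
Z_{t+1}=Z_t+\omega_t^2|g_t|\,\x_t\x_t^\top,\qquad \w_{t+1}=\w_t-2\omega_tg_tZ_{t+1}^{-1}\x_t .
\end{equation}
For comparison, the coefficient of $\x_t\x_t^\top$ is $g_t^2$ in the original online Newton step \citep{Hazan07}, and is proportional to $1/\kappa$ in \citet{Zhang15}.

\paragraph{The Ball} We also maintain an \emph{anchor} $\cv_t$, starting from $\cv_1=0$, which is meant to satisfy $\cv_t^\top(\w_*-\cv_t)\ge0$. This inequality implies
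\begin{equation}\label{eqn:reflect}
\|\w_*-2\cv_t\|_2^2=\|\w_*\|_2^2-4\cv_t^\top(\w_*-\cv_t)\le R^2 .
\end{equation}
The learner plays an action that maximizes the index
\begin{equation}\label{eqn:index}
U_t(\x)=\min\Big\{\x^\top\w_t+\sqrt{\gamma_t}\,\|\x\|_{Z_t^{-1}},\ \ 2\x^\top\cv_t+R\Big\}
\end{equation}
over $\D_t$, breaking ties in favor of a larger $\x^\top\w_t$.

The factor $2$ in (\ref{eqn:index}) is the source of the square root. An action with $U_t(\x)\ge0$ must have $\x^\top\cv_t\ge-R/2$, so the anchor predicts a success rate of at least about $e^{-R/2}$ for it. If somewhat more than $e^{R/2}$ such actions are played without a success, the anchor is too high along their average, and it can be moved.

To make this precise, call round $t$ \emph{flagged} if $b_t>1$ and $\x_t^\top\w_t<0$, and give it the mass
\begin{equation}\label{eqn:mass}
p_t=e^{-R/2}\mu\big(U_t(\x_t)\big).
\end{equation}
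Time is divided into \emph{phases}, during which the anchor is constant. Let $P$, $\mv$ and $Y$ be the sums of $p_t$, $p_t\x_t$ and $y_t$ over the flagged rounds of the current phase. The phase ends as soon as $P\ge12(Y+\ell)$. The next anchor is then the point of smallest Euclidean norm in
\begin{equation}\label{eqn:H}
\Hc=\big\{\w:\ \cv_t^\top(\w-\cv_t)\ge0,\ \ \mv^\top(\w-\cv_t)\le-P\big\}.
\end{equation}
Algorithm~\ref{alg:1} collects these steps.

\begin{algorithm}[t]
\caption{Anchored Online Newton (AON)}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} norm bound $R\ge1$, confidence parameter $\delta\in(0,1/3]$
\STATE $Z_1=\lambda I$, $\w_1=\cv_1=0$, $(P,\mv,Y)=(0,0,0)$
\FOR{$t=1,2,\ldots$}
\STATE Play $\x_t\in\argmax_{\x\in\D_t}U_t(\x)$, preferring a larger $\x^\top\w_t$, and observe $y_t$
\STATE Compute $Z_{t+1}$ and $\w_{t+1}$ by (\ref{eqn:update}), and set $\cv_{t+1}=\cv_t$
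\IF{$b_t>1$ and $\x_t^\top\w_t<0$}
\STATE $(P,\mv,Y)\leftarrow(P+p_t,\ \mv+p_t\x_t,\ Y+y_t)$
\IF{$P\ge12(Y+\ell)$}
\STATE If the set $\Hc$ in (\ref{eqn:H}) is nonempty, let $\cv_{t+1}$ be its minimum-norm point
\STATE $(P,\mv,Y)\leftarrow(0,0,0)$, and a new phase begins in round $t+1$
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
The first theorem says that both parts of the confidence region are valid.

\begin{thm}\label{thm:confidence}
With probability at least $1-2\delta$, there are at most $N$ phases, and
\[
\|\w_*-\w_t\|_{Z_t}\le\sqrt{\gamma_t}\quad\text{and}\quad\|\w_*-2\cv_t\|_2\le R,\qquad\forall t\ge1 .
\]
\end{thm}

The radius of the ellipsoid depends on $R$ only through a logarithm.

\begin{cor}\label{cor:radius}
For every $t\ge1$,
\[
\gamma_{t+1}\le d+4d\log\Big(1+\frac{R^2t}{d^2}\Big)+30\log\frac1\delta .
\]
\end{cor}

A small radius is useful only if $Z_t$ is large. By (\ref{eqn:rho}), in a round with $b_t\le1$ the expected increment of $Z_t$ dominates the Fisher information $\mu'(\x_t^\top\w_*)\x_t\x_t^\top$. The other rounds are discounted, and the next theorem shows that they contribute only to the additive term. Let
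\[
K_T=\max_{t\le T}\ \max_{\x,\x'\in\D_t}\frac{\mu(\x^\top\w_*)}{\mu(\x'^\top\w_*)},
\]
and note that $1\le K_T\le\kappa_T\le\kappa$.

\begin{thm}\label{thm:regret}
With probability at least $1-3\delta$, the following holds for all $T\ge1$, where $\gamma=\gamma_{T+1}$:
\begin{equation}\label{eqn:main}
\Reg_T\le3\gamma\sqrt{V_T}+\min\Big\{14\,e^{R/2}\big(\gamma^2+N\ell\big),\ K_T\gamma^2\Big\}.
\end{equation}
If $\D_t=-\D_t$ for all $t$, the minimum can be replaced by $2\gamma^2$. On the same event, the linear regret satisfies
\begin{equation}\label{eqn:linear}
\sum_{t=1}^T(\x_{t,*}-\x_t)^\top\w_*\le2R\gamma\sqrt{\kappa T}.
\end{equation}
\end{thm}

Theorem~\ref{thm:regret} and Corollary~\ref{cor:radius} give (\ref{eqn:ours}). The linear regret is the quantity bounded by \citet{Zhang15}, and (\ref{eqn:linear}) replaces their factor $\kappa$ by $R\sqrt\kappa$. We next show that the term $e^{R/2}d^2$ is unavoidable.

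\begin{thm}\label{thm:lower}
Let $R\ge8$, $\varepsilon\in(0,1/2]$ and $d\ge16R/\varepsilon^2$. There is a finite set $\D$ of unit vectors in $\R^d$ with the following property. For every $T\ge1$ and every, possibly randomized, algorithm run with $\D_t=\D$, there is a $\w_*$ with $\|\w_*\|_2=R$ such that
\[
\E[\Reg_T]\ge\frac1{12}\min\Big\{T,\ \frac{\varepsilon^4d^2}{256R^2}\,e^{(1-\varepsilon)R/2}\Big\}.
\]
In particular, if $d\ge4R^3$, the choice $\varepsilon=2/R$ gives $\E[\Reg_T]\ge\frac1{12}\min\{T,\ d^2e^{R/2}/(44R^6)\}$.
\end{thm}

Taking $d=\lceil4R^3\rceil$, $T=\lceil e^{R/2}\rceil$ and $R\to\infty$ shows that no bound $\Ot(\mathrm{poly}(d)(\sqrt T+\kappa^a))$ is possible with $a<1/2$. More precisely, the minimax regret is determined up to logarithms.

\begin{cor}\label{cor:minimax}
Let $R\ge8$ and $d\ge4R^3$. Let $\mathcal M_T$ be the minimax expected regret over all $\|\w_*\|_2\le R$ and all decision sets, either fixed or varying with time. For an absolute constant $C$ and all $T\ge1$,
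\[
\frac1{24}\min\Big\{T,\ d\sqrt T+\frac{d^2e^{R/2}}{44R^6}\Big\}\le\mathcal M_T\le C\min\Big\{T,\ d\sqrt T\log(RT)+d^2e^{R/2}\log^2(RT)\Big\}.
\]
\end{cor}

\subsection{Implementation Issues}
\paragraph{Updating the Ellipsoid} We store $Z_t^{-1}$ and update it by the Sherman--Morrison formula, and we update $L_t$ by (\ref{eqn:st}) below. This takes $O(d^2)$ arithmetic operations and $O(d^2)$ memory. The iterate $\w_t$ is never projected.

\paragraph{Updating the Anchor} The minimum-norm point of $\Hc$ lies in the span of $\cv_t$ and $\mv$. It is found in $O(d)$ operations by trying each set of active constraints.

\paragraph{Selecting the Action} One evaluation of $U_t$ costs $O(d^2)$, so a finite decision set costs $O(d^2|\D_t|)$ per round. For infinite sets we assume an oracle that maximizes the index. As with other optimistic algorithms, this maximization can be computationally hard \citep{Dani08}.

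\section{Analysis}
This section proves the three theorems. Lemma~\ref{lem:logit}, the corollaries and two standard martingale inequalities are treated in the appendices. We write $\E_t$ for the expectation given $\F_t$, and
\[
z_t=\x_t^\top\w_t,\qquad z_t^*=\x_t^\top\w_*,\qquad u_t=\omega_t(z_t-z_t^*),\qquad\rho_t=\E_t|g_t| .
\]
These quantities are $\F_t$-measurable. So are $b_t$, $p_t$, the number of the phase containing round $t$, and the event that round $t$ is flagged.

\subsection{Proof of Theorem~\ref{thm:confidence}}
We use three lemmas. The first describes one step of (\ref{eqn:update}).

\begin{lemma}\label{lem:step}
Let $X_t=u_t^2|g_t|-4u_tg_t$. Then
\begin{equation}\label{eqn:st}
L_{t+1}-L_t=\log(1+s_t),\qquad\text{where }s_t=\frac{|g_t|\min\{1,b_t^2\}}{\gamma_t},
\end{equation}
and
\begin{equation}\label{eqn:step}
\|\w_{t+1}-\w_*\|_{Z_{t+1}}^2\le\|\w_t-\w_*\|_{Z_t}^2+X_t+4(L_{t+1}-L_t).
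\end{equation}
\end{lemma}

The second says that the negative drift of $X_t$ absorbs its fluctuations.

\begin{lemma}\label{lem:drift}
With probability at least $1-\delta$,
\[
\sum_{i=1}^tX_i\,\mathbf 1\{|u_i|\le1\}\le30\log\frac1\delta,\qquad\forall t\ge1 .
\]
\end{lemma}

The third turns a success probability into a linear constraint on $\w_*$.

\begin{lemma}\label{lem:cut}
Suppose $\cv^\top(\w_*-\cv)\ge0$. Then $\|\cv\|_2$, $\|\w_*-\cv\|_2$ and $\|\w_*-2\cv\|_2$ are all at most $R$. Moreover, in every flagged round with $\cv_t=\cv$,
\begin{equation}\label{eqn:cut}
p_t\big[\x_t^\top(\w_*-\cv)+2\big]\le6\mu(z_t^*).
\end{equation}
\end{lemma}

\paragraph{The Ellipsoid} On the event of Lemma~\ref{lem:drift}, we argue by induction on $t$. For $t=1$ we have $\|\w_*\|_{Z_1}^2\le\lambda R^2=d\le\gamma_1$. Suppose that $\|\w_i-\w_*\|_{Z_i}^2\le\gamma_i$ for all $i\le t$. The Cauchy--Schwarz inequality gives $|z_i-z_i^*|\le b_i$, so $|u_i|\le\omega_ib_i\le1$ for all $i\le t$. Summing (\ref{eqn:step}) and applying Lemma~\ref{lem:drift},
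\[
\|\w_{t+1}-\w_*\|_{Z_{t+1}}^2\le d+30\log\frac1\delta+4L_{t+1}=\gamma_{t+1}.
\]

\paragraph{The Ball} Let $S_k$ be the set of flagged rounds in phase $k$. For each $k\le N$, apply Lemma~\ref{lem:mult} of Appendix~\ref{sec:martingale} to $\xi_t=y_t\mathbf 1\{t\in S_k\}$ with failure probability $\delta/N$. With probability at least $1-\delta$,
\begin{equation}\label{eqn:phase}
\sum_{i\in S_k,\,i\le t}\mu(z_i^*)\le2\sum_{i\in S_k,\,i\le t}y_i+2\ell,\qquad\forall k\le N,\ \forall t\ge1 .
\end{equation}
Assume (\ref{eqn:phase}). We claim that for every $k\le N+1$, if phase $k$ begins, then its anchor $\cv$ satisfies
\begin{equation}\label{eqn:invariant}
\cv^\top(\w_*-\cv)\ge0\qquad\text{and}\qquad\|\cv\|_2^2\ge k-1 .
\end{equation}
This holds for $k=1$, where $\cv=0$. Suppose it holds for some $k\le N$ and that phase $k$ ends, with final sums $P$, $\mv$ and $Y$. Adding (\ref{eqn:cut}) over $S_k$, and using (\ref{eqn:phase}) and the stopping rule, we get
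\[
\mv^\top(\w_*-\cv)+2P\le12(Y+\ell)\le P .
\]
Hence $\w_*\in\Hc$. The new anchor $\cv'$ is therefore the projection of the origin onto a closed convex set containing $\w_*$, which gives $\cv'^\top(\w_*-\cv')\ge0$. Since $P>0$, $\|\mv\|_2\le P$ and $\mv^\top(\cv'-\cv)\le-P$, we have $\|\cv'-\cv\|_2\ge1$. Since also $\cv^\top(\cv'-\cv)\ge0$,
\[
\|\cv'\|_2^2=\|\cv\|_2^2+2\cv^\top(\cv'-\cv)+\|\cv'-\cv\|_2^2\ge k .
\]
This proves the claim.

If phase $N+1$ began, its anchor would have squared norm at least $N>R^2$, which contradicts Lemma~\ref{lem:cut}. So there are at most $N$ phases, and Lemma~\ref{lem:cut} gives $\|\w_*-2\cv_t\|_2\le R$ for all $t$. A union bound over the two events finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
By the definitions of $b_t$ and $\omega_t$, we have $\omega_t^2|g_t|\,\|\x_t\|_{Z_t^{-1}}^2=s_t$. The matrix determinant lemma then gives (\ref{eqn:st}). By $|g_t|\le1$ and the Sherman--Morrison formula,
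\[
\omega_t^2g_t^2\|\x_t\|_{Z_{t+1}^{-1}}^2\le\omega_t^2|g_t|\,\|\x_t\|_{Z_{t+1}^{-1}}^2=\frac{s_t}{1+s_t}\le\log(1+s_t).
\]
Expanding the square,
\begin{align*}
\|\w_{t+1}-\w_*\|_{Z_{t+1}}^2&=\|\w_t-\w_*\|_{Z_{t+1}}^2-4u_tg_t+4\omega_t^2g_t^2\|\x_t\|_{Z_{t+1}^{-1}}^2\\
&=\|\w_t-\w_*\|_{Z_t}^2+u_t^2|g_t|-4u_tg_t+4\omega_t^2g_t^2\|\x_t\|_{Z_{t+1}^{-1}}^2 .
\end{align*}
The two displays together yield (\ref{eqn:step}). \qed

\subsection{Proof of Lemma~\ref{lem:drift}}
Condition on $\F_t$ and suppose $|u_t|\le1$. The numbers $u_t$ and $z_t-z_t^*$ have the same sign, and $|u_t|\le|z_t-z_t^*|$. By (\ref{eqn:tanh}), and because $\tanh$ is increasing and concave on $[0,\infty)$,
\[
\E_t[u_tg_t]=\rho_t|u_t|\tanh\frac{|z_t-z_t^*|}{2}\ge\rho_t|u_t|\tanh\frac{|u_t|}2\ge\rho_tu_t^2\tanh\frac12 .
\]
Since $4\tanh\frac12>1.84>\frac{11}6$, it follows that $\E_tX_t\le-\frac56\rho_tu_t^2$. Furthermore $|X_t|\le5|u_t||g_t|\le5$, so $\E_tX_t^2\le25\rho_tu_t^2$. Using $e^x\le1+x+x^2$ for $x\le1$,
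\[
\E_t\,e^{X_t/30}\le1-\frac{\rho_tu_t^2}{36}+\frac{25\rho_tu_t^2}{900}=1 .
\]
Thus $\exp\big(\frac1{30}\sum_{i\le t}X_i\mathbf 1\{|u_i|\le1\}\big)$ is a nonnegative supermartingale that starts at $1$. The lemma follows from Ville's inequality (Appendix~\ref{sec:martingale}). \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
The bound on $\|\w_*-2\cv\|_2$ is (\ref{eqn:reflect}). The other two bounds follow from
\[
R^2\ge\|\w_*\|_2^2=\|\cv\|_2^2+2\cv^\top(\w_*-\cv)+\|\w_*-\cv\|_2^2\ge\|\cv\|_2^2+\|\w_*-\cv\|_2^2 .
\]

Let $h=\x_t^\top\cv$. We have $\mu(z)\le\sqrt{\mu(z)}\le\min\{1,e^{z/2}\}$ for all $z$, and $U_t(\x_t)\le2h+R$. By (\ref{eqn:mass}),
\[
0<p_t\le\min\{e^{-R/2},e^h\}.
\]
If $z_t^*\le0$, the inequalities $1+x\le e^x$ and $e^{z_t^*}\le2\mu(z_t^*)$ give
\[
p_t(z_t^*-h+2)\le p_te^{z_t^*-h+1}\le e^{z_t^*+1}\le2e\,\mu(z_t^*)\le6\mu(z_t^*).
\]
If $z_t^*>0$, we use $z_t^*-h\le\|\w_*-\cv\|_2\le R$ to get
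\[
p_t(z_t^*-h+2)\le e^{-R/2}(R+2)\le2\le4\mu(z_t^*).
\]
In both cases (\ref{eqn:cut}) holds. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
We work on the intersection of two events: that of Theorem~\ref{thm:confidence}, and that of Lemma~\ref{lem:mult} for $\xi_t=|g_t|\min\{1,b_t^2\}$ with failure probability $\delta$. The intersection has probability at least $1-3\delta$.

The sequence $\gamma_t$ is nondecreasing and at least $1$. Hence $s_t\le1$ and $s_t\le2\log(1+s_t)$. By (\ref{eqn:st}) and (\ref{eqn:gamma}),
\begin{equation}\label{eqn:pot1}
\sum_{t=1}^T|g_t|\min\{1,b_t^2\}=\sum_{t=1}^T\gamma_ts_t\le2\gamma L_{T+1}\le\frac{\gamma^2}2 .
\end{equation}
Lemma~\ref{lem:mult} then gives
\begin{equation}\label{eqn:pot2}
\sum_{t=1}^T\rho_t\min\{1,b_t^2\}\le4\gamma L_{T+1}+2\log\frac1\delta\le\gamma^2 .
\end{equation}

By Theorem~\ref{thm:confidence}, $\x^\top\w_*\le U_t(\x)$ for every $\x$ in the unit ball. Therefore
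\begin{equation}\label{eqn:optimism}
\x_{t,*}^\top\w_*\le U_t(\x_{t,*})\le U_t(\x_t)\le z_t+b_t\le z_t^*+2b_t .
\end{equation}
Let $r_t=\mu(\x_{t,*}^\top\w_*)-\mu(z_t^*)$. We split the rounds $t\le T$ into three groups.

\paragraph{Rounds with $b_t\le1$} By (\ref{eqn:sinh}), (\ref{eqn:optimism}), (\ref{eqn:rho}) and the inequality $2\sinh b\le3b$ on $[0,1]$,
\[
r_t\le2\sqrt{\mu'(\x_{t,*}^\top\w_*)\,\mu'(z_t^*)}\,\sinh b_t\le3\sqrt{\mu'(\x_{t,*}^\top\w_*)}\,\sqrt{\rho_tb_t^2}.
\]
By the Cauchy--Schwarz inequality and (\ref{eqn:pot2}), these rounds contribute at most $3\gamma\sqrt{V_T}$.

\paragraph{Rounds with $b_t>1$ and $z_t\ge0$} Here $\mu(z_t)\ge1/2$, so (\ref{eqn:rho}) gives $r_t\le1-\mu(z_t^*)\le2\rho_t$. By (\ref{eqn:pot2}), these rounds contribute at most $2\gamma^2$.

\paragraph{Flagged Rounds} Let $S$ be the set of flagged rounds up to time $T$. For $t\in S$, (\ref{eqn:optimism}) gives
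\[
r_t\le\mu(U_t(\x_t))=e^{R/2}p_t .
\]
At the start of every round we have $P<12(Y+\ell)$. A flagged round adds at most $1$ to $P$ and does not decrease $Y$. So the sums of each phase, finished or not, satisfy $P\le12(Y+\ell)+1\le12Y+13\ell$, where we used $\ell\ge1$. There are at most $N$ phases, and hence
\[
\sum_{t\in S}p_t\le12\sum_{t\in S}y_t+13N\ell .
\]
In a flagged round $\mu(z_t)<1/2$, so $y_t\le2|g_t|$. By (\ref{eqn:pot1}), $\sum_{t\in S}y_t\le\gamma^2$. The flagged rounds thus contribute at most $e^{R/2}(12\gamma^2+13N\ell)$.

\medskip
Adding the three contributions proves (\ref{eqn:main}) with the first entry of the minimum. For the second entry, (\ref{eqn:rho}) shows that in every round
\[
r_t\le\min\{K_T\,\mu(z_t^*),\,1-\mu(z_t^*)\}\le K_T\rho_t .
\]
By (\ref{eqn:pot2}), all the rounds with $b_t>1$ together contribute at most $K_T\gamma^2$.

Suppose next that $\D_t=-\D_t$ for all $t$. If $\cv_t=0$ and $\x^\top\w_t<0$, then $U_t(-\x)\ge U_t(\x)$, and the tie-breaking rule ensures that $\x$ is not played. By induction, the anchor stays at $0$ and no round is flagged. Only the first two groups remain.

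Finally, by (\ref{eqn:optimism}) and $R\ge1$,
\[
(\x_{t,*}-\x_t)^\top\w_*\le\min\{2R,2b_t\}\le2R\min\{1,b_t\}.
\]
Since $\rho_t\ge\mu'(z_t^*)\ge1/\kappa$, (\ref{eqn:pot2}) implies $\sum_{t\le T}\min\{1,b_t^2\}\le\kappa\gamma^2$. The Cauchy--Schwarz inequality now gives (\ref{eqn:linear}). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put
\[
A=\frac{\varepsilon^2d}{16},\qquad q=e^{-(1-\varepsilon)R/2},\qquad T_0=\frac{A^2}{R^2q},\qquad n=\min\{T,\lfloor T_0\rfloor\}.
\]
Then $A\ge R\ge8$, $q\le e^{-2}<1/4$ and $T_0\ge1$, so $n\ge\frac12\min\{T,T_0\}$. It suffices to find $\w_*$ for which the expected regret of the first $n$ rounds is at least $n/6$.

\paragraph{The Instance} Let $M=\lfloor\exp((d-1)\varepsilon^2/4)\rfloor$, and draw $M$ vectors independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, the probability that some pair has an inner product larger than $\varepsilon$ in absolute value is at most $M(M-1)\exp(-(d-1)\varepsilon^2/2)<1$. So there are unit vectors $\vv_1,\ldots,\vv_M\in\R^{d-1}$ with $|\vv_i^\top\vv_j|\le\varepsilon$ for $i\ne j$. Define
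\[
\av_i=\frac1{\sqrt2}(\vv_i,1),\qquad\w^{(j)}=\frac R{\sqrt2}(\vv_j,-1),\qquad\D=\{\av_1,\ldots,\av_M\}.
\]
Then $\av_i^\top\w^{(j)}=\frac R2(\vv_i^\top\vv_j-1)$. This is $0$ if $i=j$, and otherwise it lies in
\[
J=\big[-(1+\varepsilon)R/2,\ -(1-\varepsilon)R/2\big].
\]
Since $\mu\le q$ on $J$, under $\w^{(j)}$ every play of an action other than $\av_j$ costs at least $1/4$.

We have $\log M\ge4A-\varepsilon^2/4-\log2\ge4A-1$, and $\log n\le2\log(A/R)+R/2\le A/4+A/2$. Consequently
\begin{equation}\label{eqn:Mn}
\log(M/n)\ge3A .
\end{equation}

\paragraph{A Reference Law} We compare each instance with feedback generated by a sequential predictor, a classical device for bounding information \citep[see, e.g.,][]{YangBarron99}. Let $\av_{i_t}$ be the action of round $t$, let $\Pi_J$ be the projection onto $J$, and let $\eta=R/\sqrt{8qn}$. Starting from $\tv_1=0\in\R^{d-1}$, define
\[
\tilde z_t=\vv_{i_t}^\top\tv_t-\frac R2,\qquad\hat z_t=\Pi_J(\tilde z_t),\qquad\tv_{t+1}=\tv_t-\eta\big(\mu(\hat z_t)-y_t\big)\vv_{i_t}.
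\]
Let $\QQ$ be the law of $(i_1,y_1,\ldots,i_n,y_n)$ when the algorithm receives bits with conditional means $\mu(\hat z_t)$. This law does not depend on $j$. Let $E_j$ be the event that $\av_j$ is played in the first $n$ rounds. Since $\sum_j\QQ(E_j)\le n$, we can fix an index $j$ with $\QQ(E_j)\le n/M$. Take $\w_*=\w^{(j)}$.

Let $\sigma$ be the first round in which $\av_j$ is played, with $\sigma=\infty$ if there is none. The event $\{t<\sigma\}$ is determined by $i_1,\ldots,i_t$. Let $\PP$ be the law under which $y_t$ has conditional mean $\mu(z_t^*)$ for $t<\sigma$ and $\mu(\hat z_t)$ for $t\ge\sigma$. The feedback under $\PP$ follows the true model until $\av_j$ has been selected. So $\PP(E_j)$ equals the probability of $E_j$ in the true instance.

\paragraph{Bounding the Divergence} Let $D_t=(\mu(\hat z_t)-\mu(z_t^*))(\hat z_t-z_t^*)$. This is the sum of the two Kullback--Leibler divergences between the Bernoulli laws with means $\mu(\hat z_t)$ and $\mu(z_t^*)$. By the chain rule,
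\[
\KL(\PP\|\QQ)\le\E_\PP\sum_{t=1}^n\mathbf 1\{t<\sigma\}D_t .
\]
Let $\tv_*=R\vv_j/2$, so that $\vv_{i_t}^\top(\tv_t-\tv_*)=\tilde z_t-z_t^*$. For $t<\sigma$ we have $z_t^*\in J$, and so $\hat z_t$ lies between $z_t^*$ and $\tilde z_t$. It follows that
\[
(\mu(\hat z_t)-\mu(z_t^*))(\tilde z_t-z_t^*)\ge D_t .
\]
In such a round we also have $\E_t(\mu(\hat z_t)-y_t)^2\le\mu(\hat z_t)+\mu(z_t^*)\le2q$ under $\PP$. Therefore, on $\{t<\sigma\}$,
\[
\E_t\|\tv_{t+1}-\tv_*\|_2^2\le\|\tv_t-\tv_*\|_2^2-2\eta D_t+2\eta^2q .
\]
Multiply by $\mathbf 1\{t<\sigma\}$, take expectations, and sum over $t\le n$. The distances telescope and $\|\tv_1-\tv_*\|_2^2=R^2/4$, so
\begin{equation}\label{eqn:KL}
\KL(\PP\|\QQ)\le\frac{R^2}{8\eta}+\eta qn=R\sqrt{\frac{qn}2}\le\frac A{\sqrt2}.
\end{equation}

\paragraph{Conclusion} The data processing inequality, applied to the indicator of $E_j$, gives $\KL(\PP\|\QQ)\ge\PP(E_j)\log(M/n)-\log2$. By (\ref{eqn:Mn}), (\ref{eqn:KL}) and $A\ge8$,
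\[
\PP(E_j)\le\frac{A/\sqrt2+\log2}{3A}\le\frac13 .
\]
With probability at least $2/3$, the algorithm thus loses at least $1/4$ in each of the first $n$ rounds. Its expected regret is at least $n/6$. The last statement of the theorem follows from $16e\le44$. \qed

\section{Conclusions}
In the worst case, the saturation of the logistic link costs $\sqrt\kappa\,d^2$ in regret, up to logarithms, and not $\kappa d^2$. This cost is attained by an online algorithm with $O(d^2)$ memory, whose leading term also matches the best one known for batch estimation on general decision sets.

Some questions remain. The bounds in Corollary~\ref{cor:minimax} differ by powers of $R$ and $\log T$. The lower bound needs $d$ to be large compared with $R$, and we have not determined the additive term in low dimension. Our analysis is also specific to binary logit feedback, and it would be interesting to find the corresponding exponent of $\kappa$ for multinomial feedback and for other links.

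\appendix
\section{Proof of Lemma~\ref{lem:logit}}
Let $\alpha=\mu(z)(1-\mu(z'))$ and $\beta=(1-\mu(z))\mu(z')$. Considering the two values of $y$ gives $\rho=\alpha+\beta$ and $\E g=\alpha-\beta$. Thus $\rho$ is a convex combination of $1-\mu(z')$ and $\mu(z')$, and (\ref{eqn:rho}) follows because $\mu'=\mu(1-\mu)$. Since $\alpha/\beta=e^{z-z'}$, we have $(\alpha-\beta)/(\alpha+\beta)=\tanh\frac{z-z'}2$, which is (\ref{eqn:tanh}). For the same reason, $\alpha-\beta=2\sqrt{\alpha\beta}\sinh\frac{z-z'}2$. This is (\ref{eqn:sinh}), because $\alpha-\beta=\mu(z)-\mu(z')$ and $\alpha\beta=\mu'(z)\mu'(z')$. \qed

\section{Proof of Corollary~\ref{cor:radius}}
Each update adds at most $1$ to the trace, so $\mathrm{tr}\,Z_{t+1}\le\lambda d+t$. By the inequality of arithmetic and geometric means, $\det Z_{t+1}\le(\lambda+t/d)^d$. Hence $L_{t+1}\le d\log(1+t/(\lambda d))$, and it remains to substitute $\lambda=d/R^2$. \qed

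\section{Proof of Corollary~\ref{cor:minimax}}
The regret never exceeds $T$. Run AON with $\delta=1/(3T)$. The failure event of Theorem~\ref{thm:regret} then adds at most $1$ to the expected regret. We have $\gamma_{T+1}=O(d\log(RT))$, and $N\ell=O(d\log(RT))$ because $N\le d$. This proves the upper bound.

For the lower bound, it is enough to combine Theorem~\ref{thm:lower} with the inequality $\mathcal M_T\ge\frac1{12}\min\{T,d\sqrt T\}$. The latter follows from the usual hypercube argument \citep[cf.][Chapter~24]{LS20}, which we spell out. Let $\alpha=\min\{1,d/\sqrt T\}$ and $\D=\{\pm d^{-1/2}\}^d$, and draw $\w_*$ uniformly from $\{\pm\alpha d^{-1/2}\}^d$. Flipping one coordinate of $\w_*$ changes every logit by $2\alpha/d$. Since $\mu'\le1/4$, the divergence between the two laws of the history is at most $T(2\alpha/d)^2/8\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

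So for each round and each coordinate, the signs of $\x_t$ and $\w_*$ disagree with probability at least $1/4$. Each disagreement lowers the logit by $2\alpha/d$, all logits lie in $[-1,1]$, and $\mu'\ge1/6$ on that interval. The expected regret is therefore at least $Td\cdot\frac14\cdot\frac{2\alpha}d\cdot\frac16=\alpha T/12$. \qed

\section{Martingale Inequalities}\label{sec:martingale}
Ville's inequality \citep{Ville39} states that a nonnegative supermartingale $(W_t)_{t\ge0}$ with $W_0=1$ satisfies $\Pr[\sup_tW_t\ge1/\delta']\le\delta'$ for every $\delta'\in(0,1)$. It has the following well-known consequence.

\begin{lemma}\label{lem:mult}
Let $\xi_t\in[0,1]$ be $\F_{t+1}$-measurable, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$,
\[
\sum_{i=1}^t\E_i\xi_i\le2\sum_{i=1}^t\xi_i+2\log\frac1{\delta'},\qquad\forall t\ge1 .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$, so $\E_te^{-\xi_t}\le\exp(-\frac12\E_t\xi_t)$. Apply Ville's inequality to $W_t=\exp\big(\sum_{i\le t}(\frac12\E_i\xi_i-\xi_i)\big)$.
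\end{proof}

\end{document}
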